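\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[sort&compress,numbers,square]{natbib}
\usepackage[scale={0.72,0.743}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\nbb}{\mathbb{N}}
\newcommand{\ebb}{\mathbb{E}}

\title{Localized Multiple Kernel Learning---A Short Proof of the Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Rademacher complexity bounds of Lei, Binder, Dogan and Kloft for convex localized multiple kernel learning. The existing proof quotes the Khintchine--Kahane inequality with a constant obtained from hypercontractivity. We use instead one expansion of the hyperbolic cosine and the inequality $z\leq e^{z-1}$. This treats all real exponents $t\geq2$ at once and lowers the factor $t$ in the bounds to $2^{2/t}t/e$, which is asymptotically optimal. We also correct the resulting generalization error bound.

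\medskip
\textbf{Keywords}: Multiple kernel learning, Rademacher complexity, Elementary proofs
\end{abstract}

\section{Introduction}

The accuracy of a kernel method depends on its kernel. \emph{Multiple kernel learning} (MKL) lets the data choose a weighted combination of base kernels \citep{lanckriet}, and \emph{localized} MKL lets the weights vary over the input space \citep{gonen}. \citet{lei} obtain a convex version of localized MKL, called CLMKL, by fixing a soft clustering and learning one weight vector per cluster.

Their main theoretical result \citep[Theorem 8]{lei} bounds the Rademacher complexity of CLMKL, and their generalization guarantee is deduced from it. The proof reduces the bound to a moment estimate for random sums in Hilbert space, and then quotes that estimate, the Khintchine--Kahane inequality. The reduction is routine and the quotation carries the difficulty. Indeed, the theorem implies the quoted inequality (Supplemental Material \ref{supp:rad}), so every complete proof has to establish it in some form.

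This paper presents a complete proof of about half a page, which assumes nothing beyond the inequalities of H\"older and Jensen. The idea is to add up all even moments with weights $1/(2k)!$ before estimating any of them. The sum is a hyperbolic cosine, and it is dominated by a product with one factor per training example. The inequality $z\leq e^{z-1}$ then yields every real moment, with a better constant than the theorem requires.

\subsection{Related Work}

\citet{cortes} prove the bound for global MKL and even integer exponents by expanding a moment, identifying the surviving terms and estimating multinomial coefficients. \citet{kloft} cover all real exponents by quoting the Khintchine--Kahane inequality, with the constant given by the hypercontractivity results in \citet[Lemma 3.3.1 and Proposition 3.4.1]{kwapien}. \citet{lei} extend this argument to several clusters, and theirs is the simplest proof of the full theorem that we know in the literature. \citet{kakade} use strong convexity of group norms, which gives bounds in terms of the norms of individual examples rather than the kernel traces. \citet{maurer} use the bounded difference inequality and integrate tails, obtaining other constants. For scalar features, \citet{awasthi} quote the optimal Khintchine constants of \citet{haagerup}. Those constants are smaller than ours but much harder to prove.

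Our ingredients are known. The reduction by H\"older's and Jensen's inequalities is that of \citep{cortes,kloft,lei}. Replacing inner products by products of norms is the first step of the expansion in \citet{cortes}. Bounding the hyperbolic cosine of a norm is an idea of \citet{sakhanenko} and \citet{pinelis}, who use it for tail bounds. Passing from exponential to ordinary moments is a textbook route to the scalar Khintchine inequality. Our contribution is to combine these steps so that no hypercontractivity, multinomial estimate, interpolation between exponents or tail integration is needed.

\section{Convex Localized Multiple Kernel Learning}

\subsection{Problem setting and notation}

We keep the notation of \citep{lei} and write $\nbb_d=\{1,\ldots,d\}$. There are $M$ kernels $k_m(x,\tilde x)=\langle\phi_m(x),\phi_m(\tilde x)\rangle$ on a set $\mathcal X$, with feature maps $\phi_m$ into real Hilbert spaces whose norms are all written $\|\cdot\|$. There are $l$ clusters, described by functions $c_j:\mathcal X\to[0,1]$ with $\sum_{j\in\nbb_l}c_j\equiv1$. Cluster $j$ has a weight vector $w_j=(w_j^{(1)},\ldots,w_j^{(M)})$, and the predictor is
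$$f_w(x)=\sum_{j\in\nbb_l}c_j(x)\sum_{m\in\nbb_M}\langle w_j^{(m)},\phi_m(x)\rangle.$$

\subsection{Hypothesis space}

Put $\|w_j\|_{2,s}=(\sum_{m\in\nbb_M}\|w_j^{(m)}\|^s)^{1/s}$. For $p\geq1$ and $D>0$, the class analyzed in \citep{lei} is
$$H_{p,D}=\Big\{f_w:\ \sum_{j\in\nbb_l}\|w_j\|^2_{2,\frac{2p}{p+1}}\leq D\Big\}.$$
The exponent $t$ below is always a finite real number, and $\frac{2p}{p-1}$ is read as $\infty$ when $p=1$.

\section{Generalization Error Bounds}

We state the complexity bounds first and their consequence for the risk second. The proofs are in Supplemental Material \ref{supp:rad} and \ref{supp:gen}.

\begin{definition}
Let $\sigma_1,\ldots,\sigma_n$ be independent uniform random signs. The empirical Rademacher complexity of a class $H$ on the points $x_1,\ldots,x_n$ is
$$\hat R_n(H)=\frac1n\,\ebb_\sigma\sup_{f\in H}\sum_{i\in\nbb_n}\sigma_if(x_i).$$
\end{definition}

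\begin{theorem}[\textsc{CLMKL Rademacher complexity bounds}]\label{thm:rad}
Let $\gamma_t=2^{2/t}t/e$. For every sample,
\begin{equation}\label{eq:rad1}
\hat R_n(H_{p,D})\leq\frac{\sqrt D}{n}\inf_{2\leq t\leq\frac{2p}{p-1}}\bigg(\gamma_t\sum_{j\in\nbb_l}\Big\|\Big(\sum_{i\in\nbb_n}c_j^2(x_i)k_m(x_i,x_i)\Big)_{m=1}^M\Big\|_{\frac t2}\bigg)^{1/2}.
\end{equation}
When $k_m(x,x)\leq B$ for all $x$ and $m$, it follows that
\begin{equation}\label{eq:rad2}
\hat R_n(H_{p,D})\leq\frac{\sqrt{DB}}{n}\inf_{2\leq t\leq\frac{2p}{p-1}}\big(\gamma_tM^{2/t}Q\big)^{1/2},
\qquad Q:=\sum_{j\in\nbb_l}\sum_{i\in\nbb_n}c_j^2(x_i).
\end{equation}
\end{theorem}

Theorem 8 of \citep{lei} consists of these two inequalities with $t$ in place of $\gamma_t$. Since $\gamma_t\leq(2/e)t<t$ for $t\geq2$, it follows in full. For $p=1$ and $M\geq2$, the choice $t=2\log(2M)$ gives $\gamma_tM^{2/t}=2\log(2M)$, where \citep{lei} have $2e\log M$.

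For the risk bound, let the examples $(x_i,y_i)$ be i.i.d., and let the kernels and the functions $c_j$ be fixed independently of them. As usual, the suprema involved are assumed measurable. Write $\mathcal E_\ell(h)=\ebb\,\ell(h(x),y)$ and $\mathcal E_{\ell,\mathbf z}(h)=\frac1n\sum_{i\in\nbb_n}\ell(h(x_i),y_i)$.

\begin{theorem}[\textsc{CLMKL generalization error bounds}]\label{thm:gen}
Let $k_m(x,x)\leq B$ for all $x$ and $m$, and let $\ell$ take values in $[0,B_\ell]$ and be $L$-Lipschitz in its first argument. Put $\Lambda=\inf_{2\leq t\leq\frac{2p}{p-1}}(DB\,tM^{2/t})^{1/2}$ and let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in H_{p,D}$:
\begin{align}
\mathcal E_\ell(h)&\leq\mathcal E_{\ell,\mathbf z}(h)+3B_\ell\sqrt{\frac{\log(2/\delta)}{2n}}+\frac{2L\Lambda}{n}\sqrt Q,\label{eq:gen1}\\
\mathcal E_\ell(h)&\leq\mathcal E_{\ell,\mathbf z}(h)+B_\ell\sqrt{\frac{\log(2/\delta)}{2n}}+\frac{2L\Lambda}{n}\sqrt{\max\{Q,\,20\log(2/\delta)\}}.\label{eq:gen2}
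\end{align}
\end{theorem}

This differs from the corollary printed as Theorem 9 in \citep{lei} in two ways.

First, the printed bound omits $L$, and it is false without this factor. Take $l=M=D=B=1$, let $x$ be uniform on $\nbb_{2n}$, let the vectors $\phi_1(x)$ be orthonormal, and let $\ell(u,y)=\max\{0,1-\sqrt n\,|u|\}$. The function equal to $n^{-1/2}$ on the sample and to $0$ elsewhere belongs to $H_{p,D}$. Its empirical risk is $0$ and its risk is at least $1/2$, whereas the printed bound tends to $0$ as $n\to\infty$.

Second, the printed bound combines the deviation term of \eqref{eq:gen2} with the random quantity $Q$ alone. The result invoked for it, \citep[Theorem 7]{bartlett}, involves the expected complexity and so gives $\ebb Q$. The standard passage to $Q$ gives \eqref{eq:gen1}. The smaller constant in Theorem \ref{thm:rad} also gives \eqref{eq:gen2}, which is the printed bound with $L$ restored whenever $Q\geq20\log(2/\delta)$. As $Q\geq n/l$, this covers all $n\geq20\,l\log(2/\delta)$. We do not claim that form for smaller $Q$.

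\section{Conclusions}

The Rademacher complexity bounds for CLMKL follow from one exponential estimate, whose proof is that a product of random signs has nonnegative mean. The argument is the same for every exponent and every dimension, and its constant is optimal up to a factor tending to $1$ as $t\to\infty$.

\section*{Supplemental Material}
\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Lemmata and Proofs}

\subsection{Proof of Rademacher Complexity Bounds (Theorem \ref{thm:rad})}\label{supp:rad}

\begin{lemma}[cf.\ \citep{sakhanenko,pinelis}]\label{lem:cosh}
For vectors $v_1,\ldots,v_n$ in a real Hilbert space,
$$\ebb\cosh\Big\|\sum_i\sigma_iv_i\Big\|\leq\exp\Big(\frac12\sum_i\|v_i\|^2\Big).$$
\end{lemma}

\begin{proof}
Multiply out $\|\sum_i\sigma_iv_i\|^{2k}=(\sum_{i,i'}\sigma_i\sigma_{i'}\langle v_i,v_{i'}\rangle)^k$. Every product of signs has mean $0$ or $1$. Hence the expectation does not decrease when each $\langle v_i,v_{i'}\rangle$ is replaced by $\|v_i\|\|v_{i'}\|$, which bounds its modulus. Dividing by $(2k)!$ and summing over $k\geq0$ gives
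$$\ebb\cosh\Big\|\sum_i\sigma_iv_i\Big\|\leq\ebb\cosh\Big(\sum_i\sigma_i\|v_i\|\Big)=\prod_i\cosh\|v_i\|\leq\prod_ie^{\|v_i\|^2/2}.$$
The equality holds by independence, and the last step because $(2k)!\geq2^kk!$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rad}]
Fix $t$ with $2\leq t\leq\frac{2p}{p-1}$ and put
$$S_{jm}=\sum_i\sigma_ic_j(x_i)\phi_m(x_i),\qquad V_{jm}=\sum_ic_j^2(x_i)k_m(x_i,x_i).$$
If $V_{jm}>0$, let $Z=\|S_{jm}\|/\sqrt{tV_{jm}}$. Lemma \ref{lem:cosh} with $v_i=\sqrt{t/V_{jm}}\,c_j(x_i)\phi_m(x_i)$ reads $\ebb\cosh(tZ)\leq e^{t/2}$. From $Z\leq e^{Z-1}$ we have $Z^t\leq2e^{-t}\cosh(tZ)$. Thus $\ebb Z^t\leq2e^{-t/2}$, that is,
\begin{equation}\label{eq:block}
\ebb\|S_{jm}\|^t\leq(\gamma_tV_{jm})^{t/2}.
\end{equation}
This also holds if $V_{jm}=0$, since then $S_{jm}=0$.

The conjugate exponent $s=\frac{t}{t-1}$ is at least $\frac{2p}{p+1}$, so the constraint defining $H_{p,D}$ implies $\sum_j\|w_j\|_{2,s}^2\leq D$. By H\"older's inequality in $m$ and the Cauchy--Schwarz inequality in $j$,
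$$\sum_i\sigma_if_w(x_i)\leq\sum_{j,m}\|w_j^{(m)}\|\|S_{jm}\|\leq\sqrt D\,\Big(\sum_j\Big(\sum_m\|S_{jm}\|^t\Big)^{2/t}\Big)^{1/2}.$$
The powers $1/2$ and $2/t$ are increasing and concave, so Jensen's inequality and \eqref{eq:block} give
$$n\hat R_n(H_{p,D})\leq\sqrt D\,\Big(\sum_j\Big(\sum_m\ebb\|S_{jm}\|^t\Big)^{2/t}\Big)^{1/2}\leq\sqrt D\,\Big(\gamma_t\sum_j\big\|(V_{jm})_{m=1}^M\big\|_{\frac t2}\Big)^{1/2}.$$
This is \eqref{eq:rad1}. Inserting $V_{jm}\leq B\sum_ic_j^2(x_i)$ gives \eqref{eq:rad2}.
\end{proof}

\paragraph{Interpretation and Tightness}
This paragraph is not needed for the proofs. Fix $t>2$, choose $p$ with $\frac{2p}{p-1}=t$, and suppose that the bound in \eqref{eq:rad1} holds at this $t$ with some constant $\gamma$ in place of $\gamma_t$. Given vectors $v_1,\ldots,v_N$, take $l=D=1$ and let the sample consist of the $n=NM$ pairs $(i,m)$. Set $\phi_{m'}(i,m)=v_i$ if $m'=m$ and $0$ otherwise. Since equality can be attained in H\"older's inequality,
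$$n\hat R_n(H_{p,1})=\ebb\Big(\sum_{m\in\nbb_M}\|S_m\|^t\Big)^{1/t}\leq M^{1/t}\Big(\gamma\sum_{i\in\nbb_N}\|v_i\|^2\Big)^{1/2},$$
where the $S_m$ are independent copies of $S=\sum_{i\in\nbb_N}\sigma_iv_i$. Divide by $M^{1/t}$ and let $M\to\infty$. The law of large numbers and bounded convergence give $(\ebb\|S\|^t)^{2/t}\leq\gamma\sum_i\|v_i\|^2$.

For $\gamma=t$ this is the Khintchine--Kahane inequality quoted in \citep{lei}, which is therefore implied by their theorem. For the scalars $v_i=N^{-1/2}$, the central limit theorem and Fatou's lemma give $\gamma\geq(\ebb|g|^t)^{2/t}$ with $g$ standard Gaussian. By Stirling's formula this lower bound is $(1+o(1))t/e$ as $t\to\infty$, matching $\gamma_t$.

\subsection{Proof of Generalization Error Bounds (Theorem \ref{thm:gen})}\label{supp:gen}

We use the standard passage from complexity to risk, which holds for an arbitrary class and involves no kernels.

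\begin{lemma}[{\citep[Theorem 3.3 and Lemma 5.7]{mohri}}]\label{lem:risk}
Let $H$ be a fixed class of real functions and let $\ell$ be as in Theorem \ref{thm:gen}. For an i.i.d.\ sample, each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in H$:
\begin{align*}
\mathcal E_\ell(h)&\leq\mathcal E_{\ell,\mathbf z}(h)+2L\hat R_n(H)+3B_\ell\sqrt{\log(2/\delta)/(2n)},\\
\mathcal E_\ell(h)&\leq\mathcal E_{\ell,\mathbf z}(h)+2L\,\ebb\hat R_n(H)+B_\ell\sqrt{\log(1/\delta)/(2n)}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $\theta=2/e$. By \eqref{eq:rad2} we have $n\hat R_n(H_{p,D})\leq\Lambda\sqrt{\theta Q}$, so the first part of Lemma \ref{lem:risk} gives \eqref{eq:gen1}.

For \eqref{eq:gen2}, put $\mu=\theta\,\ebb Q$. Jensen's inequality gives $n\,\ebb\hat R_n(H_{p,D})\leq\Lambda\sqrt\mu$. By the second part of Lemma \ref{lem:risk}, applied with $\delta/2$, it suffices to show that $\mu\leq\max\{Q,20\log(2/\delta)\}$ with probability at least $1-\delta/2$. We may assume $\mu>20\log(2/\delta)$ and use Chernoff's argument. The variable $Q$ is a sum of independent terms $q_i=\sum_jc_j^2(x_i)\in[0,1]$, and $\theta^{q_i}\leq1-(1-\theta)q_i$ by convexity. Hence $\ebb\,\theta^Q\leq e^{-(1-\theta)\ebb Q}$. Since $e/2+\log2-2>1/20$, Markov's inequality yields
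$$\mathbb P(Q<\mu)\leq\theta^{-\mu}\,\ebb\,\theta^Q\leq e^{-(e/2+\log2-2)\mu}\leq e^{-\mu/20}<\delta/2,$$
as required.
\end{proof}

\end{document}
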